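# How much information survives random time warping: the exact rate at weak signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of i.i.d. elements is read through memoryless noise along a random clock, which may repeat or skip elements. Let $\theta^2$ be the $\chi^2$-information of one reading and $\sigma^2$ the variance of a clock step. For i.i.d. steps, under boundedness and local limit assumptions, we prove that the information rate is $(1+o(1))\,\theta^4/(12\sigma^2)$ as $\theta^4/\sigma^2\to0$. This rate is the sharp exponent for the number of random templates that can be told apart. For noisy binary templates under uniform dilatations it is attained by the arithmetic mean of the one-sided alignment scores, whereas the one-sided mean kernel separates only $e^{\Theta(\sqrt n)}$ templates from $n$ readings. The theorem also shows that uniform random codes on the binary deletion channel have rate $(1+o(1))(1-d)^3/12$ nats as the deletion probability $d$ tends to 1.

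## 1 Introduction

Alignment methods are used to recognize a sequence that has been observed with noise and at an irregular speed. Dynamic time warping [2] keeps the best alignment, and the global alignment kernel [3] adds the scores of all alignments. Chrysanthos et al. [1] allow repetitions in the shorter sequence only and take a geometric mean, which gives a positive definite kernel. They assess it on a classification benchmark. In this paper we study what such a benchmark tries to measure: how many classes can be distinguished after random warping, and how many of them the one-sided mean kernel distinguishes.

For random templates, the first question asks for the information rate of a channel with synchronization errors. For noisy repetitions, bounds and representations through soft dynamic time warping are available [4, 5]. For deletions of uniform bits with probability $d\to1$, Drmota, Szpankowski and Viswanathan [6] proved the upper bound $O((1-d)^{4/3}\log\frac1{1-d})$. Positivity of the rate was established only recently by Jeong and Pernice [7], with a lower bound of order $(1-d)^{362}$. They also give an explicit upper bound, which is numerically of order $(1-d)^3$. We obtain the leading term with its constant, both for repetitions at weak signal and for deletions as $d\to1$. All our rates concern i.i.d. inputs, not optimized ones.

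The proof uses the analogy between alignments and directed polymers, due to Hwa and Lässig [8]. Paths hidden in an array of independent variables are studied in [9, 10]. Our fixed-scale limit follows the chaos method of Alberts, Khanin and Quastel [11]. The closest result in spirit is Nakashima's high temperature formula [12] for the free energy of a polymer in an independent environment. Here the array is generated by only two sequences, and it contains a hidden path. We pass from a fixed scale to infinite length by an entropy argument, and the constant then comes from a theorem of Das and Tsai [13].

As in [1], a dilatation operator lengthens a sequence by repeating elements in place, and $\xi'_{l\to n}$ is the set of the $\binom{n-1}{l-1}$ such operators from length $l$ to length $n$. Entropy $H$ and mutual information $I$ are in nats, and $\phi_t$ is the centered Gaussian density of variance $t$.

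## 2 The information rate under warping

### 2.1 Practical case: binary values with Gaussian kernel

Fix $p\in(0,1)$, and let $\boldsymbol x$ consist of $l=\lfloor pn\rfloor$ independent uniform signs. Apply a uniform $\epsilon\in\xi'_{l\to n}$, then flip each sign independently with probability $(1-\theta)/2$, where $0<\theta<1$. Call the result $\boldsymbol y$. The base kernel $k(x,y)=1+\theta xy$ is proportional to a Gaussian kernel on $\{-1,1\}$. Its alignment scores have the two means

$$k^+(\boldsymbol x,\boldsymbol y)=\frac1{|\xi'_{l\to n}|}\sum_\epsilon\prod_{j=1}^nk(\epsilon(\boldsymbol x)_j,y_j),\qquad k^*(\boldsymbol x,\boldsymbol y)=\Big[\prod_\epsilon\prod_{j=1}^nk(\epsilon(\boldsymbol x)_j,y_j)\Big]^{\frac1{n|\xi'_{l\to n}|}}.\tag1$$

The second is the one-sided mean kernel.

Suppose that $\boldsymbol x$ must be identified among $M$ independent templates. We shall see that $k^*$ stops working when $\log M$ exceeds the order $\sqrt n$. The score $k^+$ works up to $\log M\sim n\mathcal I$, no method works beyond that point, and

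$$\mathcal I=(1+o(1))\,\frac{\theta^4}{12\,p(1-p)}\qquad(\theta\to0).\tag2$$

The limit $n\to\infty$ is taken first. Without warping, a reading carries about $\theta^2/2$ nats, so an unknown clock squares the order of the information.

### 2.2 Abstract case: structured data and general clocks

Let $(\mathcal X,\mu)$ and $(\mathcal Y,\nu)$ be standard probability spaces. Let $k\ge0$ be a bounded density with respect to $\mu\otimes\nu$ whose marginal laws are $\mu$ and $\nu$. We write $k=1+\theta h$ with $\theta>0$ and $\iint h^2\,d\mu\,d\nu=1$. Thus $h$ has mean zero in each variable.

**Definition 1** *A* warping model *consists of such a kernel and of a* clock*, that is, a random walk $(S_j)_{j\geq0}$ with $S_0=0$ and i.i.d. steps in $\{0,1,2,\dots\}$ of mean $v$ and variance $\sigma^2\in(0,\infty)$. The template $\boldsymbol x=(x_i)_{i\ge0}$ is i.i.d. with law $\mu$ and is independent of $S$. Given both, the readings $y_1,y_2,\dots$ are independent, and $y_j$ has density $k(x_{S_j},\cdot)$ with respect to $\nu$. We put*

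$$I_n=I(\boldsymbol x;y_1,\dots,y_n),\qquad\gamma=\theta^4/\sigma^2.$$

Bernoulli steps produce repetitions. Conditioned on $S_1=1$ and $S_n=l$, they give a uniform element of $\xi'_{l\to n}$. Geometric steps on $\{1,2,\dots\}$ produce independent deletions.

**Definition 2** *A family of warping models is* regular *if there are a constant $B\geq1$ and real numbers $\varepsilon_j\to0$ such that every model in the family satisfies $|h|\le B$, $\theta\le B$, $\sigma\ge1/B$, $\sigma/B\le v\le B\sigma$, and*

$$\sup_{i\in\mathbb Z}\Big|\sigma\sqrt j\,\mathbf P(S_j=i)-\phi_1\Big(\frac{i-vj}{\sigma\sqrt j}\Big)\Big|\le\varepsilon_j\qquad(j\ge1).\tag3$$

Let $\zeta(T,u)$ be the Itô solution of the stochastic heat equation $\partial_T\zeta=\frac12\partial_u^2\zeta+\zeta\dot W$, where $\dot W$ is space-time white noise and $\zeta(0,\cdot)=\delta_0$. Set

$$\mathcal Z_T=\int\zeta(T,u)\,du,\qquad F(T)=\mathbb E[\mathcal Z_T\log\mathcal Z_T].$$

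**Theorem 1** *The rate $\mathcal I=\lim_nI_n/n$ exists in every warping model. Every regular family has the following properties:*

1. *There are $C,\gamma_0>0$ such that $0\le I_n-n\mathcal I\le\frac12\log(\gamma n)+C$ whenever $\gamma\le\gamma_0$ and $\gamma n\ge2$.*
2. *If $\gamma\to0$ and $\gamma n\to T\in(0,\infty)$, then $I_n\to F(T)$.*
3. *As $\gamma\to0$,*
$$\mathcal I=(1+o(1))\,\frac{\theta^4}{12\,\sigma^2}.$$

By Gnedenko's local limit theorem, (3) holds for any fixed step law of finite positive variance and maximal span 1. In particular Theorem 1 gives (2). It also applies when $\theta$ is fixed and $\sigma\to\infty$.

**Corollary 1** *Fix a law of full support on an alphabet of $N\ge2$ letters. For i.i.d. inputs with this law, the information rate per input letter of the deletion channel is*

$$(1+o(1))\,\frac{(N-1)^2(1-d)^3}{12}\qquad(d\to1).$$

## 3 Demonstration of the main theorem

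### 3.1 Principle

We write $\mathbf P,\mathbf E$ for the clock alone and $\mathbb P,\mathbb E$ for the warping model. Under the reference law $\mathbb P_0$, all $x_i\sim\mu$ and $y_j\sim\nu$ are independent. In this section $\|\cdot\|$ is the norm of $L^2(\mathbb P_0)$. Put

$$Z_n(i)=\mathbf E\Big[\mathbf 1_{S_n=i}\prod_{j=1}^nk(x_{S_j},y_j)\Big],\qquad Z_n=\sum_iZ_n(i),\qquad\bar Z_n=\mathbb E_0[Z_n\mid\boldsymbol y].$$

The first $n$ readings have conditional density $Z_n$ given the template, and marginal density $\bar Z_n$. Hence

$$I_n=\mathbb E_0[Z_n\log Z_n]-\mathbb E_0[\bar Z_n\log\bar Z_n].\tag4$$

We evaluate (4) on blocks of length $n\approx T/\gamma$, and we decouple consecutive blocks by revealing the clock at their ends. The entropy of these clock values is at least of order $\log n$ per block, which overwhelms the bounded quantity $I_n$. The main point is that almost all of this entropy remains after the two sequences have been observed. Only $\frac12\log T+O(1)$ nats per block are lost, and this is negligible against $F(T)\sim T/12$.

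Below, $C$ denotes constants depending only on the regular family. By (3),

$$\max_i\mathbf P(S_j=i)\le\frac C{\sigma\sqrt j}\qquad(j\geq1).\tag5$$

Let $q=\mathbf P(S_1=0)$. Since $q^j=\mathbf P(S_j=0)$, applying (5) with $j=1$ and with one large fixed $j$ shows that $q\le C/\sigma$ and that $q$ is bounded away from 1. Thus

$$w:=\sum_{j\ge1}q^{2j}\le C/\sigma^2.$$

An integer variable of variance $s^2$ has entropy at most $\frac12\log(2\pi e(s^2+\frac1{12}))$. Therefore

$$H(S_j)\le\log(\sigma\sqrt j)+C.\tag6$$

### 3.2 Formal expansion of the alignment score

Expand $\prod_j(1+\theta h(x_{S_j},y_j))$. A term selects times $\mathbf j=(j_1<\dots<j_r)$, and these split into consecutive *groups* according to the value of the clock. For a group $G$ with clock value $i$, write

$$\prod_{j\in G}h(x_i,y_j)=\bar h(y_G)+h^\circ(x_i,y_G),\qquad\bar h(y_G)=\int\prod_{j\in G}h(x,y_j)\,\mu(dx).$$

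Expand again. Call a group *free* if it contributes $\bar h$, and *anchored* if it contributes $h^\circ$. Both functions have mean zero in each of their variables. Since $\bar h=0$ for a singleton, we only keep free groups of size at least two.

A *pattern* $\pi$ is the ordered list of the sizes and kinds of the groups. There are at most $4^r$ patterns with $r$ times. If $\pi$ has $a$ anchored and $b$ free groups, its *excess* is $\kappa=r-a-2b\ge0$. We obtain

$$Z_n=\sum_\pi U_\pi,\qquad\bar Z_n=\sum_{\pi:\,a=0}U_\pi,\qquad U_\pi=\theta^r\sum_{\mathbf j,\mathbf i}c(\mathbf j,\mathbf i)\prod_{\rm free}\bar h\prod_{\rm anchored}h^\circ.\tag7$$

Here $\mathbf i=(i_1<\dots<i_a)$. The coefficient $c(\mathbf j,\mathbf i)$ is the probability that the clock is constant on each group, differs between groups, and equals $\mathbf i$ on the anchored groups. For a fixed pattern, different indices $(\mathbf j,\mathbf i)$ involve different sets of variables, so the summands of $U_\pi$ are orthogonal.

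The *span* of a group is its last time minus its first. Let $s$ be the sum of the spans. The *reduced time* of a group is its first time minus the spans of the earlier groups. Reduced times increase strictly and lie in $\{1,\dots,n\}$. Let $t_1<\dots<t_a$ be those of the anchored groups, and let $t_0=0$. Removing the $s$ steps that are forced to vanish gives

$$c(\mathbf j,\mathbf i)=q^s\,\mathbf P\big(S_{t_1}=i_1,\dots,S_{t_a}=i_a,\ S\text{ takes distinct values at the reduced times}\big).\tag8$$

**Lemma 1** *There is a constant $A$, depending only on the family, such that if $A\gamma\le1$ then*

$$\|U_\pi\|\le8^{-r}(A\gamma)^{\kappa/4}e^{A\gamma n},\qquad\|Z_n\|\le2e^{A\gamma n}.\tag9$$

*Under the same condition there is an integer $m$ with $1/\gamma\le m\le\lceil2/\gamma\rceil$ and*

$$\sum_i\|Z_m(i)\|^2\le\frac C{\sigma\sqrt m}.\tag{10}$$

*Proof.* Drop the distinctness condition in (8). By (5) and the independence of increments,

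$$\sum_{\mathbf i}c(\mathbf j,\mathbf i)^2\le q^{2s}\prod_{\ell=1}^a\frac C{\sigma\sqrt{t_\ell-t_{\ell-1}}}.\tag{11}$$

The tuple $\mathbf j$ is determined by the reduced times and the $r-a-b$ gaps inside groups. Summing over these gaps gives at most $w^{r-a-b}$. For any $z>0$, the free reduced times can be chosen in at most $\binom nb\le e^{zn}z^{-b}$ ways. For the anchored times, we multiply by $e^{z(n-t_a)}\geq1$ and use $\sum_{j\ge1}e^{-zj}j^{-1/2}\le C/\sqrt z$. The products of $\bar h$ and $h^\circ$ in (7) are bounded by $(2B)^r$, so orthogonality gives

$$\|U_\pi\|^2\le C^re^{2zn}\Big(\frac{\theta^2}{\sigma\sqrt z}\Big)^a\Big(\frac{\theta^4w}z\Big)^b(\theta^2w)^\kappa\le C^re^{2zn}(\gamma/z)^{a/2+b}\gamma^{\kappa/2}.$$

Taking $z=A\gamma$ with $A$ large proves the first bound in (9). Summing over patterns proves the second.

Now let $n=\lceil2/\gamma\rceil$ and expand the $\ell^2$-valued variable $(Z_m(i))_{m\le n,\,i\geq0}$ in the same way. The bound on a coefficient acquires the factor $\mathbf P(S_{m-s-t_a}=i-i_a)$, where $i_0=0$. By (5), the squares of these factors sum over $(m,i)$ to at most $1+C\sqrt n/\sigma$. The term 1 can be absorbed because $\sqrt n/\sigma\ge\theta^{-2}\ge B^{-2}$. The preceding calculation therefore yields

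$$\sum_{m\le n}\sum_i\|Z_m(i)\|^2\le C\sqrt n/\sigma.$$

Some $m\in[n/2,n]$ then satisfies (10). ∎

### 3.3 Developments

We begin with the cost of revealing the clock.

**Lemma 2** *Suppose $A\gamma\le1$ and $\gamma n\ge2$. Let $V=(S_n,S_{2n},\dots,S_{Kn})$ and $\boldsymbol y=(y_1,\dots,y_{Kn})$. Then*

$$I(V;\boldsymbol x,\boldsymbol y)\le K\big(\tfrac12\log(\gamma n)+C\big).$$

*Proof.* Put

$$G_j=\mathbb E\log Z_j(S_j)=\sum_i\mathbb E_0[Z_j(i)\log Z_j(i)].$$

We apply Jensen's inequality to each of these two expressions, using $\mathbb E_0Z_j(i)=\mathbf P(S_j=i)$. This gives

$$-H(S_j)\le G_j\le\log\sum_i\|Z_j(i)\|^2.\tag{12}$$

Take $m\le n$ from Lemma 1, and a time $t\ge m$. Condition on the template, on all readings, and on the clock outside the open interval $(t-m,t+m)$. By the Markov property, the conditional probability of the true value of $S_t$ is $Z'Z''/Z'''$. Here $Z'$, $Z''$ and $Z'''$ are the analogues of $Z_j(S_j)$ on the intervals $(t-m,t]$, $(t,t+m]$ and $(t-m,t+m]$, each started from the true clock value.

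A shifted template has the original law. The conditional entropy of $S_t$ is therefore $G_{2m}-2G_m$. By (6), (10) and (12),

$$G_{2m}-2G_m\ge-\log(\sigma\sqrt{2m})+2\log(\sigma\sqrt m)-C\ge\log(\sigma\sqrt m)-C.$$

For $t=n,2n,\dots,Kn$, the conditioning includes all earlier coordinates of $V$. The chain rule thus gives

$$H(V\mid\boldsymbol x,\boldsymbol y)\ge K(\log(\sigma\sqrt m)-C).$$

On the other hand $H(V)\le K(\log(\sigma\sqrt n)+C)$ by (6). Subtract, and use $n/m\le\gamma n$. ∎

We next compute the information in one block.

**Lemma 3** *If $\gamma\to0$ and $\gamma n\to T\in(0,\infty)$ in a regular family, then $I_n\to F(T)$.*

*Proof.* In this regime $n\to\infty$ and $\sigma^2=O(n)$. Let $g(y,y')=\int h(x,y)h(x,y')\,\mu(dx)$. The numbers $\tau_n=\theta^4nw\iint g^2\,d\nu\,d\nu$ are bounded, so it suffices to treat subsequences on which $\tau_n\to\tau$. Let $W$ and $W'$ be independent white noises on $[0,1]\times\mathbb R$ and $[0,1]$.

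*Linear statistics.* Give the site $(j,i)$ the position $\big(j/n,\,(i-vj)/(\sigma\sqrt n)\big)$. For a compact rectangle $R\subset(0,1]\times\mathbb R$ and a compact interval $D\subset(0,1]$, put

$$X(R)=(\sigma n^{3/2})^{-1/2}\sum_{(j,i)\text{ positioned in }R}h(x_i,y_j),\qquad\Gamma(D)=\theta^2\sum_{\substack{j<j'\\ j/n,\,j'/n\in D}}q^{j'-j}g(y_j,y_{j'}).$$

The sites in $R$ satisfy $|i/v-j|=O(\sqrt n)$. In particular $i>0$ for large $n$.

We claim that any finite collection of these variables converges in law under $\mathbb P_0$ to the corresponding $W(R)$ and $\sqrt\tau\,W'(D)$. The covariances converge by orthogonality. Cut time into intervals of length $Q=\lfloor n^{3/4}\rfloor$. Assign $y_j$ to the interval containing $j$, and $x_i$ to the interval containing $i/v$. Discard every summand whose two variables belong to different intervals. The discarded part has variance $O(n^{-1/4})$.

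What remains is a sum of $O(n/Q)$ independent centered vectors. Burkholder's inequality, applied in one summation index and then in the other, bounds their fourth moments by $O((Q/n)^2)$. Lyapunov's central limit theorem proves the claim.

*Patterns of excess zero.* Such a pattern has $a$ anchored singletons, each contributing $h$, and $b$ free pairs, each contributing $g$. Write (8) as $c=q^s(\sigma\sqrt n)^{-a}\psi_n$, where $\psi_n$ is $(\sigma\sqrt n)^a$ times the probability in (8). Let $U_\pi[f]$ be the sum obtained by replacing $\psi_n$ with $f$. Orthogonality gives

$$\|U_\pi[f]\|^2=(\gamma n)^{a/2}\tau_n^b\,(\sigma n^{3/2})^{-a}n^{-b}\sum_{\mathbf j,\mathbf i}f(\mathbf j,\mathbf i)^2\prod_{\text{pairs }j<j'}(1-q^2)q^{2(j'-j-1)}.\tag{13}$$

This is a Riemann sum in the positions of the singletons and the rescaled times of the pairs. The gaps of the pairs are averaged against probability laws with uniformly geometric tails.

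For $\eta>0$, we remove three sets of indices:

- those where a pair has gap greater than $1/\eta$;
- those where two groups start within $\eta n$ of each other, or a group starts before $\eta n$;
- those where a singleton has spatial position outside $[-1/\eta,1/\eta]$.

For $f=\psi_n$, their contribution to (13) tends to zero when $n\to\infty$ and then $\eta\to0$. For the first set this follows from (11) and the geometric tails. For the second it follows from (11) and the integrability of $t^{-1/2}$ at zero. For the third, we bound the largest coefficient by (5) and the sum of the coefficients by Chebyshev's inequality, which gains a factor $O(\eta^2)$ in (11).

On the remaining indices, dropping the distinctness condition changes $\psi_n$ by $O((\sigma\sqrt n)^aq^{\eta n/2})=o(1)$. Reduced and true times differ by $O(1/\eta)$, and $v\le B\sigma$. Hence (3) shows that $\psi_n-\Psi_a\to0$ uniformly there, where

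$$\Psi_a=\prod_{\ell=1}^a\phi_{t_\ell-t_{\ell-1}}(u_\ell-u_{\ell-1}).$$

In this formula $(t_\ell,u_\ell)$ denote the rescaled positions of the singletons, and $t_0=u_0=0$.

On the domain where the $a+b$ times are ordered as in $\pi$, approximate $\Psi_a$ in $L^2$ by a step function $f$. We can take $f$ to be a finite combination of indicators of products $R_1\times\dots\times R_a\times D_1\times\dots\times D_b$ whose compact time intervals are disjoint and ordered as in $\pi$. By the above,

$$\limsup\|U_\pi-U_\pi[f]\|\le T^{a/4}\tau^{b/2}\|\Psi_a-f\|_{L^2}.$$

For large $n$, sites in successive rectangles automatically have increasing indices $i$. Thus $U_\pi[f]$ is the same combination of the products $\prod X(R_\ell)\prod\Gamma(D_\ell)$, up to pairs crossing an endpoint, which are negligible by (13). It follows that, jointly for finitely many patterns, $U_\pi$ converges in law to $T^{a/4}\tau^{b/2}$ times the multiple Wiener integral of $\Psi_a$ against $dW^a\,dW'^b$ over this domain.

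*Summation.* By (9), patterns of positive excess vanish in the limit, and the tail in $r$ is uniformly small. For given $(a,b)$, summing over patterns removes the constraint on the relative order of singletons and pairs. Therefore $(Z_n,\bar Z_n)$ converges in law to $(L\mathcal Z,L)$, where

$$L=\sum_b\tau^{b/2}\int_{t_1<\dots<t_b}dW'^b=e^{\sqrt\tau W'([0,1])-\tau/2},\qquad\mathcal Z=\sum_aT^{a/4}\int_{t_1<\dots<t_a}\Psi_a\,dW^a.$$

By Brownian scaling, the last series has the law of the chaos expansion of $\mathcal Z_T$ [14]. The variables $L$ and $\mathcal Z$ are independent and have mean 1. The $L^2$ bound in (9) makes both integrands of (4) uniformly integrable. Consequently

$$I_n\to\mathbb E[L\mathcal Z\log(L\mathcal Z)]-\mathbb E[L\log L]=F(T).\qquad∎$$

**Lemma 4** *$F(T)/T\to1/12$ as $T\to\infty$.*

*Proof.* The ratio $\zeta(T,u)/\phi_T(u)$ is positive and has mean 1, and its law does not depend on $u$ [14]. Let $Y_T$ have this law. Theorem 1.2(a) of Das and Tsai [13] states, in this normalization, that

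$$\frac1T\log\mathbb E[Y_T^s]\longrightarrow\frac{s^3-s}{24}\qquad\text{for every real }s>0.$$

These functions of $s$ are convex and their limit is differentiable, so their derivatives at $s=1$ converge. Thus $\mathbb E[Y_T\log Y_T]\sim T/12$. Jensen's inequality for the measure $\phi_T(u)\,du$ gives the upper bound $F(T)\le\mathbb E[Y_T\log Y_T]$.

For the lower bound, put $\rho(u)=\zeta(T+1,u)/\mathcal Z_T$. By the Chapman–Kolmogorov property [14], $\rho$ is a mixture of solutions started from point masses at time $T$, with mixing density $\zeta(T,\cdot)/\mathcal Z_T$. Conditionally on the noise up to time $T$, the mean of $\int\rho$ is therefore 1, and the mean of $\int\rho^2$ is at most $C_1=\mathbb E[Y_1^2]\int\phi_1^2$. Since $\rho\log\rho\le\rho^2$,

$$\mathbb E[Y_{T+1}\log Y_{T+1}]-\tfrac12\log(2\pi e(T+1))=\mathbb E\int\mathcal Z_T\,\rho\log(\mathcal Z_T\,\rho)\,du\le F(T)+C_1.\qquad∎$$

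### 3.4 Conclusion of the demonstration

Write $y_s^t=(y_s,\dots,y_t)$. Given $(\boldsymbol x,S_n,y_1^n)$, the law of the later readings depends only on the shifted template $(x_{S_n+i})_{i\ge0}$. Hence

$$I_{n+m}-I_n=I(\boldsymbol x;y_{n+1}^{n+m}\mid y_1^n)\le I(\boldsymbol x,S_n,y_1^n;y_{n+1}^{n+m})=I_m.$$

By subadditivity, $\mathcal I$ exists and equals $\inf_nI_n/n$.

Assume now that $A\gamma\le1$ and $\gamma n\ge2$. Cut $\boldsymbol y=y_1^{Kn}$ into blocks $\boldsymbol y^1,\dots,\boldsymbol y^K$ of length $n$, and let $V$ be as in Lemma 2. The pair $(\boldsymbol x,V)$ determines the shifted template of each block, so

$$I(\boldsymbol x,V;\boldsymbol y)=\sum_b\big[I(\boldsymbol x,V,\boldsymbol y^{<b};\boldsymbol y^b)-I(\boldsymbol y^{<b};\boldsymbol y^b)\big]\ge\sum_b\big[I_n-I(\boldsymbol y^{<b};\boldsymbol y^b)\big].$$

The process $(x_{S_j})_j$ is a stationary Markov chain: it keeps its value with probability $q$ and is otherwise redrawn from $\mu$. The element $x_0$ is read $q/(1-q)$ times on average, and each reading carries at most $\log(1+\theta^2)$ nats. Thus

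$$I(\boldsymbol y^{<b};\boldsymbol y^b)\le I(x_0;y_1^n)\le I(x_0;y_1^n\mid S)\le\frac q{1-q}\log(1+\theta^2)\le C.$$

Since $V$ is independent of $\boldsymbol x$, Lemma 2 now gives

$$I_{Kn}=I(\boldsymbol x,V;\boldsymbol y)-I(V;\boldsymbol x,\boldsymbol y)\ge K\big(I_n-\tfrac12\log(\gamma n)-C\big).$$

Letting $K\to\infty$ proves the first property. The second is Lemma 3.

For the third, fix $T\ge2$ and take $n=\lceil T/\gamma\rceil$. The first two properties give

$$\frac{F(T)-\frac12\log T-C}T\le\liminf_{\gamma\to0}\frac{\mathcal I}\gamma\le\limsup_{\gamma\to0}\frac{\mathcal I}\gamma\le\frac{F(T)}T.$$

By Lemma 4, both ends tend to $1/12$ as $T\to\infty$. This proves Theorem 1. ∎

*Proof of Corollary 1.* Take $\nu=\mu$ and $k(x,y)=\mathbf 1_{x=y}/\mu(x)$, so that $\theta^2=N-1$. Take $\mathbf P(S_1>i)=d^i$ with $d\in[1/2,1)$. Then $v=1/(1-d)$ and $\sigma^2=d/(1-d)^2$.

We check (3) uniformly in $d$. For $j=1$ its left side is at most 1. The characteristic function of a step has squared modulus $(1+4\sigma^2\sin^2(t/2))^{-1}$. For $j\ge2$, substitute $t=z/(\sigma\sqrt j)$ in the Fourier inversion formula on $[-\pi,\pi]$. The integrand is dominated by $(1+2z^2/\pi^2)^{-1}$. It converges to the Gaussian integrand uniformly in $d$, because $S_1/\sigma$ has a uniformly bounded third moment. Dominated convergence gives (3), so the family is regular.

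Finally, an input of length $l$ produces the output $y_1^R$, where $R$ is binomial with parameters $l$ and $1-d$. With $n=\lfloor(1-d)l\rfloor$,

$$|I(\boldsymbol x;y_1^R)-I_n|\le H(R)+\mathbb E|R-n|\log N=O(\sqrt l).$$

The rate per input letter is therefore $(1-d)\mathcal I$, and Theorem 1 applies. ∎

## 4 Classification

We now compare the two scores in (1). Draw $M=M_n$ independent templates, choose one uniformly, and generate $n$ readings from it. A classifier sees the templates and the readings. Its *accuracy* is the probability, over all these choices, that it names the chosen template. In this section the model is fixed and $n\to\infty$.

**Theorem 2** *In any warping model:*

1. *If $\limsup\frac1n\log M<\mathcal I$, maximizing $Z_n$ has accuracy tending to 1.*
2. *If $\liminf\frac1n\log M>\mathcal I$, every classifier has accuracy tending to 0.*

*Both statements also hold for a uniform dilatation from length $l=\lfloor pn\rfloor$ to length $n$, where $0<p<1$. In that case $k^+$ replaces $Z_n$, and $\mathcal I$ is the rate for Bernoulli($p$) steps.*

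*Proof.* We first show that

$$\tfrac1n\log(Z_n/\bar Z_n)\to\mathcal I\quad\text{in }\mathbb P\text{-probability}.\tag{14}$$

For a stationary ergodic process with densities relative to a product probability measure, the normalized log-density converges almost surely to the relative entropy rate [15]. The readings are stationary and mixing, so this applies to $\bar Z_n$.

For $Z_n$, fix $m$ and let $V$ record the clock at time $n$ and at the multiples of $m$ up to $n$. Let $Z^V$ be the density of the readings given $(\boldsymbol x,V)$. Then $Z_n\ge\mathbf P(V)Z^V$. Also $\mathbb E[Z_n/Z^V]\le1$, so $Z_n\le nZ^V$ with probability at least $1-1/n$.

The density $Z^V$ is a product over blocks. The logarithms of the factors for full blocks are identically distributed, are bounded above, and have exponential lower tails. Two of them are independent unless the clock stays still between their blocks, so their covariances decay geometrically. Hence $\frac1n\log Z^V$ converges in probability to a constant. Moreover $-\frac1n\log\mathbf P(V)\to H(S_m)/m$, which is arbitrarily small for large $m$. It follows that $\frac1n\log Z_n$ converges in probability to a constant.

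Both $\frac1n\log Z_n$ and $\frac1n\log\bar Z_n$ are at most $\log\sup k$, and each is below $-t$ with probability at most $e^{-nt}$. They are thus uniformly integrable, and (4) identifies the limit in (14).

The rest is Shannon's threshold argument. Given the readings, the score $Z_n$ of a wrong template has mean $\bar Z_n$. By Markov's inequality, maximizing $Z_n$ has error at most $\mathbb P(Z_n\le nM\bar Z_n)+1/n$. Conversely, for any probability density $Q$ of the readings,

$$\text{accuracy}\le\mathbb P(Z_n>MQ/n)+1/n.\tag{15}$$

Indeed, outside this event a template contributes at most the integral of $Q/n$ over its decision region, and these regions are disjoint. Taking $Q=\bar Z_n$ and using (14) proves both statements.

For uniform dilatations, extend the templates by independent elements and condition the Bernoulli clock on $\{S_1=1,S_n=l\}$. This event has probability of order $n^{-1/2}$. Fix $\eta\in(0,1)$ and let $n'=\lfloor(1-\eta)n\rfloor$. By (5), the conditioned law of the first $n'$ steps has density at most $C_\eta$ with respect to their free law. So (14) at time $n'$ persists, and so does the success of the free classifier on the first $n'$ readings when $\eta$ is small. Maximizing $k^+$ is the Bayes rule and does at least as well.

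For the converse, apply (15) to the likelihood $k^+$ with $Q=\bar Z_{n'}$, use

$$k^+\le C\sqrt n\,(\sup k)^{n-n'}Z_{n'},$$

and take $\eta$ small. ∎

**Theorem 3** *In the binary model of Section 2.1, with $p,\theta\in(0,1)$ fixed, maximizing the one-sided mean kernel $k^*$ has accuracy tending to 1 if $\log M/\sqrt n\to0$, and to 0 if $\log M/\sqrt n\to\infty$.*

*Proof.* Constants may now depend on $p$ and $\theta$. Let $P$ be the $l\times n$ matrix with entries $\mathbf 1_{S_j=i}$. Its mean is

$$\bar P_{ij}=\binom{j-1}{i-1}\binom{n-j}{l-i}\Big/\binom{n-1}{l-1}.$$

Maximizing $k^*$ amounts to maximizing $\langle\boldsymbol x,f\rangle$, where $f=\bar P\boldsymbol y$. The binomial local limit theorem gives

$$\bar P_{ij}\le C\sqrt{\frac n{j(n+1-j)}},\qquad\bar P_{ij}\ge\frac{c_R}{\sqrt n}\quad\text{if }\tfrac n5\le j\le\tfrac{4n}5,\ |i-pj|\le R\sqrt n,\tag{16}$$

for each fixed $R$ and large $n$.

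*The true score.* Let $\Lambda=\sum_j\bar P_{S_j,j}$. By (16), $\Lambda\le C\sqrt n$. The Frobenius norm therefore satisfies $\|\bar P\|_F^2=\mathbb E\Lambda\le C\sqrt n$. By the inequalities of Chebyshev and Markov, with probability at least $1-C/R^2$ half of the times $j\in[n/5,4n/5]$ satisfy $|S_j-pj|\le R\sqrt n$. So $\Lambda/\sqrt n$ is bounded away from zero in probability.

Write $y_j=x_{S_j}e_j$, with independent signs $e_j$ of mean $\theta$. Then

$$\langle\boldsymbol x,f\rangle=\theta\,\boldsymbol x^\top\bar PP^\top\boldsymbol x+\sum_j(e_j-\theta)\,x_{S_j}(\bar P^\top\boldsymbol x)_j.$$

Given $S$, this has mean $\theta\Lambda$ and variance at most $3\|P\|_{\rm op}^2\|\bar P\|_F^2$. The number $\|P\|_{\rm op}^2$ is the longest run of the clock, whose mean is $O(\log n)$. The true score is thus $\theta\Lambda+o(\sqrt n)$ in probability.

*Few templates.* The entries $\mathbb E[y_jy_{j'}]$ decay geometrically in $|j-j'|$, so $\mathbb E|f|^2\le C\|\bar P\|_F^2\le C\sqrt n$. Given $f$, Hoeffding's inequality shows that a wrong score exceeds $c\sqrt n$ with probability at most $\exp(-c^2n/(2|f|^2))$. A union bound proves the first assertion.

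*Many templates.* Let $l/3\le i\le2l/3$. Given $(\boldsymbol x,S)$, the coordinate $f_i$ is a sum of independent terms. A nonzero $\bar P_{ij}$ requires $j\ge i$ and $n-j\ge l-i$. So by (16) the terms are $O(n^{-1/2})$, and their total variance is at least $cn^{-1/2}$. The Berry–Esseen theorem gives

$$\mathbb P(|f_i|<\eta n^{-1/4})\le C\eta+o(1).$$

With probability at least $1-C\eta-o(1)$, at least $l/6$ coordinates therefore satisfy $|f_i|\ge\eta n^{-1/4}$.

For a fixed $K$, divide these coordinates into $\lceil K\sqrt n\rceil$ groups of nearly equal size. By the Paley–Zygmund inequality, each group contributes at least $c\eta/\sqrt K$ to a wrong score with probability at least $3/32$, independently of the others. The remaining coordinates contribute a nonnegative amount with probability at least $1/2$. A wrong score is thus at least $c\eta\sqrt{Kn}$ with probability at least $e^{-CK\sqrt n}$.

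For $K$ large this level exceeds the true score with probability tending to 1. If $\log M/\sqrt n\to\infty$, some wrong template reaches it with conditional probability tending to 1. Letting $\eta\to0$ finishes the proof. ∎

## 5 Conclusion

In a regular family of warping models with $\theta^4/\sigma^2\to0$, the leading term of the information rate depends only on the $\chi^2$-information of a reading and the variance of a clock step. The single formula $\theta^4/(12\sigma^2)$ covers repetitions, skips and their mixtures, and it determines the rate of uniform codes on the deletion channel as $d\to1$.

For random binary templates, the one-sided mean kernel recognizes any polynomial number of classes at every fixed $\theta\in(0,1)$. Its geometric mean nevertheless limits it to $e^{\Theta(\sqrt n)}$ classes, while the arithmetic mean of the same scores attains the optimal exponential rate. Templates with dependent elements and clocks with dependent steps are not covered by these results.
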